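# Memorization Without the Empirical Score: Near-Tight Network-Size Bounds for Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Zhu, Tao and Chen (2025) explain memorization in diffusion models partly through network size. Their ReLU network for the empirical score grows linearly with the sample size $n$, while their network for the ground-truth score does not depend on $n$. We determine how far this separation extends from score functions to generated samples. With $N$ real parameters, depth $L$ and $K$ sampling steps, the number of $d$-dimensional training points that can be reproduced is, up to logarithmic factors, $NLK/d$ for deterministic samplers. For stochastic samplers with clipped scores it is $N\min\{LK,\,L+d\}/d$. We prove matching constructions and lower bounds. The deterministic construction can be added to any clipped ground-truth network with a negligible change in the denoising loss, at every noise level and on training and test points alike. In continuous time, $\tilde O(d)$ parameters suffice to memorize, even for the backward SDE. Once the score is clipped, the SDE needs $\tilde\Omega(n)$ parameters at polylogarithmic depth. Linear growth in $n$ is therefore forced by noise and clipping together, and by neither alone.

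## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021b) generate data by repeatedly evaluating a learned score network. They sometimes return copies of their training data (Carlini et al., 2023), more often when the network is large relative to the dataset (Gu et al., 2023; Yoon et al., 2023). This suggests limiting network size as a safeguard.

Ye et al. (2025) support this view with two separations. Statistically, the empirical score has a much smaller training loss than the ground-truth score. Architecturally, their Theorem 5.1 approximates the empirical score with $\tilde O(n)$ parameters in fixed dimension, and the ground-truth score with a number independent of $n$. Both networks have polylogarithmic depth.

The architectural result compares two upper bounds, and both concern a single evaluation of the network. Memorization is a property of the sampler's output, which comes from many evaluations. A network could produce training points without resembling the empirical score. This leads to our question:

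<p align="center"><i>How large must a score network be for its sampler to reproduce the training set?</i></p>

We answer it in the network class of Ye et al., which allows arbitrary real weights.

- **Deterministic sampling removes the separation.** Adding $\tilde O(d+nd/K)$ parameters to a ground-truth network makes a $K$-step deterministic sampler reproduce the training set, with almost no change in the denoising loss (Theorem 1). In continuous time, $\tilde O(d)$ parameters suffice to memorize (Theorem 2). The term $nd/K$ is optimal up to logarithms (Theorem 3).
- **Noise and clipping restore it.** For stochastic samplers with polynomially bounded scores, each parameter contributes at most $\tilde O(L+d)$ bits to the output, however many steps are taken (Theorem 4). A second construction attains this bound (Theorem 5).

The table gives the size needed to memorize $n$ points at polylogarithmic depth. In the first two rows, the upper bounds carry an additional term $\tilde O(d)$.

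| Sampler | Score | Number of parameters |
|---|---|---|
| $K$ deterministic steps | clipped or not | $\tilde\Theta(nd/K)$ |
| $K$ stochastic steps | clipped | $\tilde\Theta(nd/\min\{K,d\})$ |
| Probability flow ODE | clipped | $\tilde O(d)$ |
| Backward SDE | not clipped | $\tilde O(d)$ |
| Backward SDE | clipped | $\tilde\Omega(n)$ |

**Notations.** $\mathbb B(x,r)$ is a closed Euclidean ball, $\langle z\rangle$ is the distance from $z$ to $\mathbb Z$, and $\mathrm{frac}(z)=z-\lfloor z\rfloor$. The letter $C$ denotes absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute, so they do not depend on $d$. A tilde hides powers of $\log M$, where $M$ is defined in Section 3.

## 2 Related Work

On the empirical side, Kaiser and Kollmann (2026) report a gap between training and validation denoising error that is not accompanied by copying. Theorem 1 gives an example of the converse. Luo et al. (2026) observe that more sampling steps increase verbatim recovery in diffusion language models.

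On the theoretical side, capacity thresholds have been derived for Gaussian mixture denoisers (Buchanan et al., 2025) and random features (George et al., 2025). Marion and Wu (2026) review the area. Those thresholds are obtained from the denoising loss. Our bounds concern the output law and cover every network of a given size.

Our constructions use bit extraction (Bartlett et al., 2019; Vardi et al., 2022). Reading a real weight digit by digit over time goes back to Siegelmann and Sontag (1994), and emulating an iteration by alternating ODE phases to Branicky (1995). It is known that iterations can replace parameters in classification and function approximation: see Koiran and Sontag (1998), Zhang et al. (2023), and the recent preprint arXiv:2612.29078. The factor $K$ in our deterministic bounds is an instance of that principle. A sampler, however, has no spare state coordinates and has prescribed time-varying coefficients. Our network must also stay close to a given score.

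Li et al. (2024) show that a tiny score error can round a deterministic sampler onto a lattice, which makes the total variation error equal to one. The first step of our proof of Theorem 1 adapts their example. Zhou (2026) shows that small score errors do not guarantee Wasserstein convergence.

The closest precedent for Theorem 4 is Pour and Ashtiani (2023); see also Maass and Orponen (1998). Using total variation covers, they show that adding noise to *every neuron* of a sigmoid recurrent network makes its sample complexity nearly linear in the number of weights and logarithmic in the sequence length. A diffusion sampler adds noise only *between* evaluations. We show that this gives a different capacity, $N\min\{LK,L+d\}$, and our bound $N(L+d)$ persists in continuous time.

## 3 Diffusion Samplers and the Copy Rate

**Score networks.** Let $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$ for $t\in[t_0,T]$. For a law $\mu$ on $\mathbb R^d$, let $\mu_t$ be the law of $\alpha_tX+\sigma_tZ$, where $X\sim\mu$ and $Z\sim\mathsf N(0,I_d)$ are independent. The denoising loss of $s$ at a point $x$ is
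$$\ell_t(x,s)=\mathbb E\,\|s(\alpha_tx+\sigma_tZ,t)+Z/\sigma_t\|_2^2 .$$

Let $\mathcal F(L,N)$ be the set of feedforward ReLU networks $s:\mathbb R^{d+1}\to\mathbb R^d$ with depth at most $L$ and at most $N$ nonzero weights and biases. This is the class of Ye et al. with the width left free. The *clipped* class $\mathcal F_V(L,N)$ consists of the members with $\sup_{y,t}\|s(y,t)\|_\infty\le V$.

We use a radius $r>0$ and tolerances $\delta,\epsilon\in(0,1)$. Throughout, $n\ge2$, and $M\ge4$ is any common upper bound on
$$n,\quad d,\quad K,\quad e^T,\quad 1/t_0,\quad 1/(T-t_0),\quad r,\quad 1/r,\quad 1/\delta,\quad 1/\epsilon .$$
Our size bounds depend on $M$ only through $\log M$. Replacing $M$ by $M^C$ therefore changes only constants.

**Samplers.** Every sampler starts from $Y_0\sim\mathsf N(0,I_d)$. We write $Q_s$ for the law of its output.

**Definition 1.** A *$K$-step sampler* has times $\tau_0>\dots>\tau_{K-1}$ in $[t_0,T]$ and outputs $Y_K$, where
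$$Y_{k+1}=a_kY_k+b_k\,s(Y_k,\tau_k)+c_k\xi_k$$
and the $\xi_k$ are independent standard Gaussian vectors. We require
$$a_k\ge1,\qquad \prod_ka_k\le M,\qquad 1/M\le b_k\le M,\qquad 0\le c_k\le M,\qquad c_{K-1}=0 .$$
The sampler is *deterministic* if every $c_k=0$. It is *stochastic* if $c_k\ge1/M$ for all $k\le K-2$.

This covers DDPM (Ho et al., 2020), DDIM (Song et al., 2021a) and Euler schemes, with the usual noiseless last step. Any time grid with steps of at least inverse polynomial length is allowed. We also consider, for $u\in[0,T-t_0]$, the *backward SDE* and the *probability flow ODE*:
$$\mathrm dY_u=\big[\tfrac12Y_u+s(Y_u,T-u)\big]\mathrm du+\mathrm dW_u,\qquad\quad \dot Y_u=\tfrac12\big[Y_u+s(Y_u,T-u)\big].$$

**Measuring memorization.** Ye et al. call a sample memorized if its nearest training point is at least three times closer than the second nearest. A model that always returns one fixed training point has memorization ratio one under this test. A lower bound on size must therefore count distinct points.

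**Definition 2.** For a dataset $\mathcal D$ of $n$ points $x_i$, the *copy rate* of a law $Q$ is
$$\mathrm{Copy}_r(Q)=\sum_{i}\min\{1/n,\;Q(\mathbb B(x_i,r))\}\in[0,1].$$

The empirical distribution has copy rate one. If $r$ is at most a quarter of the smallest distance between training points, the memorization ratio is at least the copy rate.

**Data regularity.** Our constructions work for every dataset in $[-M,M]^d$. Our lower bounds use the following condition.

**Assumption 1.** The $x_i$ are i.i.d. from $P_{\rm data}$, and $P_{\rm data}(\|X\|_\infty>M)\le1/n$. Every ball of radius $2r$ has mass at most $e^{-\kappa}$, where $\kappa\ge\max\{d,4\log n\}$.

The mixture components in Ye et al. are translates of a density $e^{-C_*\|x\|_2^2/2}f(x)$ with $c_f\le f\le B_f$. By normalization, the mixture density is at most $(B_f/c_f)(C_*/2\pi)^{d/2}$. A ball of radius $2r$ therefore has mass at most $(B_f/c_f)(4eC_*r^2/d)^{d/2}$. In their regime $\log n=O(d)$, with $C_*$ and $B_f/c_f$ fixed, Assumption 1 holds for $r$ equal to a small constant times $\sqrt d$. This is a constant fraction of the typical distance between samples.

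## 4 Deterministic Sampling: A Ground-Truth Network Can Be Made to Memorize

We start from an arbitrary clipped network $s_*$ and modify it. An integer $w$ controls how much depth is exchanged for size.

**Theorem 1.** Let $d,K\ge3$, and fix a deterministic $K$-step sampler. Let $\mathcal D\subset[-M,M]^d$, $s_*\in\mathcal F_M(L_*,N_*)$ and $w\in\{1,\dots,n\}$. There is $s\in\mathcal F_{M^C}(L,N)$ with
$$L\le L_*+Cw\log M,\qquad N\le C\Big(N_*+dL_*+dw\log M+\frac{nd}{wK}\Big)$$
that has both of the following properties.

1. $\mathrm{Copy}_r(Q_s)\ge1-\delta$.
2. For every $t\in[t_0,T]$ and every law $\mu$ whose first coordinate has fourth moment at most $M^4$,
$$\mathbb E_{X\sim\mu_t}\|s(X,t)-s_*(X,t)\|_2^2\le\epsilon .$$

Appendix A.2 contains the proof. The first sampling step moves the state slightly, onto a set that noised data rarely visit. Later steps run an expanding map whose orbit lists encoded training points, and the orbit is stopped at a random time.

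**Memorization needs no loss gap.** Take $\mu$ to be a point mass. The triangle inequality gives
$$\big|\sqrt{\ell_t(x,s)}-\sqrt{\ell_t(x,s_*)}\big|\le\sqrt\epsilon\qquad\text{for all }x\in[-M,M]^d,\ t\in[t_0,T].$$
One may also take $\mu$ to be the empirical law, or a sub-Gaussian $P_{\rm data}$. If $s_*$ approximates the ground-truth score under either law, then so does $s$. The network $s$ memorizes while having essentially the training and test losses of $s_*$.

**The extra size can be logarithmic in $n$.** For $K\ge n$ and $w=1$, the size is $O(N_*+dL_*+d\log M)$. If $s_*$ is a clipped version of the compact ground-truth network of Ye et al., then $s$ is compact as well.

Small memorizing networks also exist without time discretization.

**Theorem 2.** Let $d\ge3$ and $\mathcal D\subset[-M,M]^d$.

1. For the probability flow ODE, some $s\in\mathcal F_{M^C}(C\log M,\,Cd\log M)$ has $\mathrm{Copy}_r(Q_s)\ge1-\delta$.
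2. For the backward SDE, some $s\in\mathcal F(C\log M,\,Cd\log M)$ has $\mathrm{Copy}_r(Q_s)\ge1-\delta$.

See Appendix A.3 for the proof. Part 2 uses the backward dynamics and the network class of Ye et al. In that setting, no lower bound polynomial in $n$ holds for memorization in fixed dimension $d\ge3$ and at polynomial scales.

For finitely many steps, the trade-off in Theorem 1 is optimal up to logarithms.

**Theorem 3.** Let Assumption 1 hold, and let $N,L\le M$. For every $K$-step sampler,
$$\mathbb E_{\mathcal D}\sup_{s\in\mathcal F(L,N)}\mathrm{Copy}_r(Q_s)\le\frac{C\,NLK\log M}{n\kappa}+\frac2n .$$

We prove this in Appendix B.2. The supremum is inside the expectation, so the bound applies to every training procedure.

## 5 Stochastic Sampling: Noise and Clipping Restore the Separation

The constructions above keep a long message in the low-order digits of the state. Noise erases those digits. An unclipped network can avoid this by finishing before the noise has any effect, as in part 2 of Theorem 2. A clipped network cannot.

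**Theorem 4.** Let Assumption 1 hold, and let $N,L\le M$. For every stochastic $K$-step sampler, and also for the backward SDE,
$$\mathbb E_{\mathcal D}\sup_{s\in\mathcal F_M(L,N)}\mathrm{Copy}_r(Q_s)\le\frac{C\,N(L+d)\log M}{n\kappa}+\frac1n .$$

The proof appears in Appendix B.3. It needs no bound on the weights or on the Lipschitz constant. Two clipped networks that nearly agree outside a set of measure $M^{-Cd}$ generate nearly the same law, so we cover the class at that scale. The usual pseudo-dimension bound would give a cover of log-size $\tilde O(NLd)$. Counting connected components gives $\tilde O(N(L+d))$, which the next theorem shows is sharp.

**Theorem 5.** Fix any $K$-step sampler, a dataset $\mathcal D\subset[-M,M]^d$ and $w\in\{1,\dots,n\}$. Some $s\in\mathcal F_{M^C}(L,N)$ has $\mathrm{Copy}_r(Q_s)\ge1-\delta$, with
$$L\le Cw\log M,\qquad N\le C\Big(dw\log M+\frac{nd}{\min\{wK,\;w+d\}}\Big).$$

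Appendix A.4 gives the construction. Together, these results determine the capacity.

**Corollary 6.** There are absolute constants $C_0,C_1$ such that the following holds. Let $d,K\ge3$, $L\ge C_1\log M$ and $C_1dL\le N\le M$. Set
$$\mathsf S=\begin{cases}LK&\text{for a deterministic sampler,}\\ \min\{LK,\;L+d\}&\text{for a stochastic sampler.}\end{cases}$$

1. If $n\le N\mathsf S/(C_1d\log M)$, then every dataset in $[-M,M]^d$ is copied at rate at least $1-\delta$ by some member of $\mathcal F_{M^{C_0}}(L,N)$.
2. If $n\ge C_1N\mathsf S\log M/(d\delta)$ and Assumption 1 holds, then the largest copy rate in that class has expectation at most $\delta$.

*Proof.* For part 1, use Theorem 1 with $s_*=0$, or Theorem 5, with $w=\min\{n,\lfloor L/(C\log M)\rfloor\}$. For part 2, use Theorems 3 and 4 with $M^{C_0}$ in place of $M$. ∎

Up to a constant, the condition $N\ge C_1dL$ says that the network can carry a $d$-dimensional vector through its layers.

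**The threshold is one parameter per training point.** At polylogarithmic depth and $K\ge d$, a stochastic sampler with a clipped score needs $\tilde\Omega(n)$ parameters to memorize, and $O(n+d\log M)$ suffice. This proves the linear scaling proposed by Ye et al. at the level of generated samples. Their construction uses a weight for every coordinate of every training point, so it is larger than necessary for this purpose by a factor of about $d$ when $n\ge d$.

**A little noise is enough.** The noise level and the clipping level enter Theorem 4 only through $\log M$. With a clipped score, adding inverse polynomial noise to a deterministic sampler lowers the storage per parameter from $LK$ to at most $L+d$, up to logarithms.

## 6 Conclusions and Limitations

The network size needed for memorization depends on the sampler. Under deterministic sampling, steps substitute for parameters, and memorization can leave the denoising loss almost unchanged. Under stochastic sampling with a clipped score of polylogarithmic depth, the size must grow nearly linearly with the dataset.

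These results have three limitations.

- The constructions establish existence. They have large Lipschitz constants, and we do not claim that training finds them.
- They use high-precision weights, and this is unavoidable. There are at most $2^{bN}M^{CN}$ networks with $b$-bit weights. Lemma B.1 then bounds the expected copy rate by $CN(b+\log M)/(n\kappa)$ for any fixed sampler.
- The two thresholds in Corollary 6 differ by a factor $O(\log^2M)$ for constant $\delta$. We match Theorem 4 for discrete samplers only, and Theorems 1 and 2 leave $d\le2$ open.

## A Proof of Theorems 1, 2 and 5

Number the training points $x_0,\dots,x_{n-1}$. Choose an integer base $B=M^{O(1)}$ and codes $z_i\in\{0,\dots,B-1\}^d$ such that
$$\bar x_i=-M\mathbf 1+\frac{2M}{B-1}\,z_i$$
is within Euclidean distance $r/2$ of $x_i$. A second subscript denotes a coordinate.

### A.1 Supporting Lemmas

**Lemma A.1 (Standard blocks).** ReLU networks with $O(1)$ nonzero parameters per layer compute the following, for every integer $p\ge1$.

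- (a) In depth $O(1)$: the identity, $\min$, $\max$, and the gate $G_V(\chi,v)=\min\{V\chi,\max\{-V\chi,v\}\}$.
- (b) In depth $O(p)$: $\langle z\rangle$ for $|z|\le2^p$.
- (c) In depth $O(p)$, for any fixed $\gamma\in(0,1)$: $\lfloor z\rfloor$ whenever $|z|\le2^p$ and $\mathrm{frac}(z)\le1-\gamma$.
- (d) In depth $O(p)$: the product of two numbers in $[-2^p,2^p]$, with error at most $2^{-p}$.

Moreover, any map from $m$ given reals to $\mathbb R^u$, which we call a *table*, is computed in depth 2 with $O(mu)$ parameters.

*Proof.* Part (a) follows from $z=z_+-(-z)_+$ and $\max\{z,z'\}=z+(z'-z)_+$.

For (b), rescale to $[0,1]$ and compose the tent map $p+2$ times (Telgarsky, 2016).

For (c), add $2^p$. Then, for $j=p+1,\dots,0$, subtract $2^j$ if the remainder is at least $2^j$. A ramp on $[2^j-\gamma,2^j]$ performs this test exactly on the stated inputs. The final remainder is $\mathrm{frac}(z)$.

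For (d), use polarization and truncate the series $z^2=z-\sum_{j\ge1}4^{-j}\mathrm{tent}^{\circ j}(z)$ on $[0,1]$ (Yarotsky, 2017), keeping a running sum.

A table is computed by piecewise linear interpolation. ∎

For $\chi\in[0,1]$, the gate is bounded by $V\chi$ in absolute value. It returns $v$ when $\chi=1$ and $|v|\le V$. We apply it to vectors coordinatewise.

Block (c) rounds numbers that are within $1/4$ of an integer, and it divides integers by a fixed integer with remainder. It also extracts successive digits of a terminating base-$B$ expansion, in depth $O(\log B)$ per digit. To select the digit at a variable position $q$, gate digit $e$ by $(1-|q-e|)_+$ and keep a running sum. Inserting identity layers between blocks makes sizes add under composition, up to a constant factor.

**Lemma A.2 (Random index).** If $Z\sim\mathsf N(m,v^2)$, the density of $\mathrm{frac}(Z)$ is within $1/v$ of $1$.

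*Proof.* That density is a Riemann sum of the Gaussian density with unit mesh. Its error is at most the total variation of the Gaussian density, which is $2/(v\sqrt{2\pi})$. ∎

Suppose $y_1\sim\mathsf N(0,v^2)$ with $1\le v\le M^{O(1)}$. By the lemma,
$$I=\lfloor n\,\mathrm{frac}(8y_1/\delta)\rfloor$$
takes each value in $\{0,\dots,n-1\}$ with probability at least $(1-\delta/8)/n$. Two copies of block (c), with $p=O(\log M)$ and small $\gamma$, compute $I$ outside an event of probability $\delta/8$. We call this *drawing $I$*. To prove $\mathrm{Copy}_r(Q_s)\ge1-\delta$, it suffices to show
$$\mathbb P(\|\text{output}-x_I\|_2>r)\le7\delta/8.\tag{1}$$

**Lemma A.3 (Prescribed orbits).** Let $J_p=[g_p-\eta,g_p+\eta]$ for $0\le p\le P$, where $|g_p|\le V$ and $0<\eta\le1$. Consider a recursion
$$v_p=\Phi_p(v_{p-1})+R_p(v_0,\dots,v_{p-1})$$
with continuous $\Phi_p$ and $R_p$. Suppose that $|R_p|\le R$ on $J_0\times\dots\times J_{p-1}$, and that $\Phi_p(J_{p-1})$ contains $\pm(R+V+1)$. Then some $v_0\in J_0$ gives $v_p\in J_p$ for all $p$.

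*Proof.* View $v_p$ as a function of $v_0$. We construct nested compact intervals $E_p$ with $v_p(E_p)=J_p$, starting from $E_0=J_0$. On $E_{p-1}$, the function $v_p$ takes a value at least $V+1$ and a value at most $-V-1$. By continuity, it maps some compact subinterval $E_p$ onto $J_p$. Any point of $E_P$ works. ∎

### A.2 Proof of Theorem 1

Let $A_k=\prod_{j<k}a_j\in[1,M]$. The parameters $H\ge2$, $h\le1$ and $\zeta\le1/4$ are chosen in Step 4.

**Step 1. Encoding the data in orbits.** Let $m=\lceil n/((K-2)w)\rceil$. Write each index as
$$i=j(K-2)w+\nu,\qquad \nu=(k-2)w+q,$$
where $0\le j<m$, $2\le k\le K-1$ and $0\le q<w$. Give unused indices the code zero.

For $l\ge3$, let $Z_{j,k,l}<B^{3w}$ be the integer whose digit in position $q$, in base $B^3$, is $z_{i,1}+Bz_{i,2}+B^2z_{i,l}$. Set
$$\eta=B^{-3w}/4,\qquad V=M(H+Kw),\qquad \Psi=M(M+1)(V+1),\qquad \psi(y)=\Psi\,(4\langle y/\eta\rangle-1).$$
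The function $\psi$ attains $\pm\Psi$ on every interval of length $2\eta$. Hence Lemma A.3 applies, with $R=M(V+1)$, to the recursion
$$v_{k+1}=a_kv_k+b_k\psi(v_k),\qquad 2\le k\le K-2 .$$
We obtain initial values $v_2$, called *seeds*, whose orbits are within $\eta$ of the following targets for $2\le k\le K-1$:

- one *clock* seed, with targets $A_k\big(H+(k-1)w-\tfrac12\big)$;
- one *data* seed for each pair $(j,l)$, with targets $A_kB^{-3w}Z_{j,k,l}$.

**Step 2. Four update rules.** Here $y$ denotes the spatial input of the network.

*Mark (step $0$).* Draw $I$ from $y_1$, and compute $v=a_0y_1+b_0s_{*,1}(y,t)$. Output $s_*+u_0$, where
$$u_0=\frac{h\,(\lfloor v/h\rfloor+\zeta I/n)-v}{b_0}\,e_1 .$$
Then $\|u_0\|_2\le hM$ and $\langle Y_{1,1}/h\rangle=\zeta I/n$.

We work on the event that $\|Y_0\|_\infty\le M^2$, that $I$ is drawn correctly, and that block (c) computes $\lfloor v/h\rfloor$ correctly. Whatever the law of $v$, we have $\mathbb P(\mathrm{frac}(v/h)>1-\gamma)\to0$ as $\gamma\to0$. For small $\gamma$, the event therefore has probability at least $1-3\delta/8$.

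*Load (step $1$).* Read $I=(n/\zeta)\langle y_1/h\rangle$, and compute its parts $j$ and $\nu$. Form a vector $y^+$ with first coordinate $A_2(H+\nu)$, second coordinate the clock seed, and $l$-th coordinate the data seed for $(j,l)$. This uses a table of size $O(md)$. Output $u_1=(y^+-a_1y)/b_1$, so that $Y_2=y^+$.

*Play (steps $2,\dots,K-2$).* Let $\chi$ be a ramp in $y_1-y_2$ that equals $0$ up to $-1/4$ and $1$ from $1/4$ on. Output
$$u_2=\big(0,\ \psi(y_2),\ G_\Psi(\chi,\psi(y_3)),\ \dots,\ G_\Psi(\chi,\psi(y_d))\big).$$
Let $(j,k,q)$ be the parts of $I$. At step $k'$, we have $Y_{k',1}=A_{k'}(H+\nu)$, and the second coordinate follows the clock orbit. Thus $Y_{k',1}-Y_{k',2}$ is within $\eta$ of
$$A_{k'}\big(\nu-(k'-1)w+\tfrac12\big).$$
It follows that $\chi=1$ for $k'<k$ and $\chi=0$ for $k'\ge k$. Each data coordinate follows its orbit up to $Y_k$, and afterwards it is only multiplied by the factors $a_{k'}$. Therefore
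$$\big|B^{3w}Y_{K-1,l}/A_{K-1}-Z_{j,k,l}\big|\le1/4\qquad\text{for }l\ge3 .$$

*Print (step $K-1$).* Recover each $Z_{j,k,l}$ by rounding. Recover $q$ from $\nu=y_1/A_{K-1}-H$. The digits in position $q$ give all coordinates of $z_I$. Output $u_3=(\bar x_I-a_{K-1}y)/b_{K-1}$. Then $Y_K=\bar x_I$, which gives (1).

**Step 3. Assembling one network.** Choose piecewise linear functions $\chi_0,\dots,\chi_3$ of $t$, with values in $[0,1]$ and $O(1)$ pieces. Each equals $1$ at the grid times of its rule and $0$ at the other grid times.

Using block (b) and ramps, construct $\phi(y_1)\in[0,1]$ such that

- $\phi=1$ if $|y_1|\ge H$ or $\langle y_1/h\rangle\le\zeta$;
- $\phi=0$ if $|y_1|\le H-1$ and $\langle y_1/h\rangle\ge2\zeta$.

On the trajectories of Step 2, $\phi=1$ from step $1$ onward. On those trajectories, the active difference $u_e-s_*$ is bounded in every coordinate by $V'=M^{c}H$. The constant $c$ is absolute and does not depend on $H,h,\zeta$. Define
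$$s=s_*+G_{hM}(\chi_0,u_0)+\sum_{e=1}^3G_{V'}\big(\min\{\chi_e,\phi\},\,u_e-s_*\big).$$
This network follows the four rules on those trajectories. It is bounded everywhere by $2M+3V'$.

**Step 4. Error and size.** At every input,
$$\|s-s_*\|_2^2\le2h^2M^2+18d\,V'^2\,\mathbf 1\{\phi>0\}.$$
Take $h\le\sigma_{t_0}$, and note that $\sigma_{t_0}^2\ge1/(2M)$. Apply Markov's inequality to the fourth moment of $y_1$, and apply Lemma A.2 conditionally on the clean point. This gives
$$\mu_t(\phi>0)\le CM^4H^{-4}+8\zeta .$$
The mean squared difference is therefore at most
$$2h^2M^2+CdM^{2c+4}H^{-2}+CdM^{2c}H^2\zeta .$$
Choose first $H=M^{O(1)}$, and then $h,\zeta=M^{-O(1)}$, so that this is at most $\epsilon$.

The network evaluates $s_*$ while carrying $(y,t)$, at a cost of $O(N_*+dL_*)$ parameters. The remaining computation has depth $O(w\log M)$. Apart from the table, it has $O(d)$ parameters per layer. The table costs $O(md)=O(d+nd/(wK))$. ∎

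### A.3 Proof of Theorem 2

**Step 1. An auxiliary flow.** Set
$$h=\min\{1,r/(4\sqrt d)\},\qquad \eta=h^2/(4M),\qquad V=M+1,\qquad \Psi=4(V+1),$$
$$\psi(y)=\Psi(4\langle y/\eta\rangle-1),\qquad \varrho(y)=M(4\langle y/h\rangle-1).$$
Obtain $x_i'$ from $x_i$ by moving its second coordinate by at most $h$, so that $\varrho(x'_{i,2})=x_{i,1}$.

We build a flow $\dot y=F(y,u)$ for $0\le u\le U$, started from $\mathsf N(0,I_d)$. It has three consecutive stages: reset, play and print. The first coordinate is at rest until the print stage. We draw $I$ from it and clip the result to $[0,n-1]$. Outside an event of probability $\delta/4$, the draw is correct and the initial state lies in $[-M^2,M^2]^d$.

For a time interval, its *trapezoid* is the function that vanishes outside the interval and rises to $1$ with slope $4$ from both ends. We describe the play stage first, because it determines the target of the reset stage.

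*Play.* This stage consists of unit intervals numbered $p=i(d-1)+l-1$, where $0\le i<n$ and $2\le l\le d$. Let $\chi_p$ be the trapezoid of interval $p$. Let $l^-$ be the predecessor of $l$ in the cycle $2,\dots,d$. Since $d\ge3$, we have $l^-\ne l$.

If $i>I$, nothing moves during interval $p$. If $i\le I$, only coordinate $l$ moves, according to
$$\dot y_l=G_\Psi(\chi_p(u),\psi(y_{l^-})).$$
Its increment is a continuous function $\Phi(y_{l^-})$. This is at least $\Psi/2$ where $\psi=\Psi$, and at most $-\Psi/2$ where $\psi=-\Psi$.

Start this stage from $(y_2,\dots,y_d)=y^\circ=(0,\dots,0,v_0)$. The value $v_p$ written in interval $p$ is $\Phi(v_{p-1})$ plus either zero or an earlier value. Apply Lemma A.3 with $R=V+1$, $g_0=0$ and $g_p=x'_{i,l}$. It gives one $v_0$ such that, for every $I$, the stage ends with
$$|y_l-x'_{I,l}|\le\eta\qquad\text{for all }l\ge2 .$$

*Reset.* Before play, run $\dot y_l=G_{2M^2}(\chi,\,y_l^\circ-y_l)$ for $l\ge2$, where $\chi$ is the trapezoid of an interval of length $U_1$. The remaining error in each coordinate is at most $CM^2e^{-U_1}$.

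For fixed $y_1$, the play field is $M^{O(1)}$-Lipschitz, and the play stage lasts at most $M^2$. By Grönwall's inequality, it amplifies errors by at most $\exp(M^{O(1)})$. Hence some $U_1=M^{O(1)}$ makes the additional error after play at most $\eta/2$.

*Print.* Run $\dot y_1=G_{2M^2}(\chi,\,\varrho(y_2)-y_1)$, with $\chi$ the trapezoid of a final interval of length $O(\log M)$. This brings $y_1$ within $h/2$ of $\varrho(y_2)$. Since $\varrho$ is $(4M/h)$-Lipschitz, $|\varrho(y_2)-x_{I,1}|\le3h/2$. Every coordinate now lies within $2h$ of its value in $x_I$, so $\|y-x_I\|_2\le r/2$.

**Step 2. Size of the field.** The play trapezoids of one coordinate repeat with period $d-1$. Their periodic extension is a ramp applied to one copy of block (b). Taking the minimum with the trapezoid of the first $(I+1)(d-1)$ time units of the play stage enforces $i\le I$. Since $I$ is clipped, this gate is zero outside the play stage.

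Thus $F$ uses $O(d)$ blocks of depth $O(\log M)$. It is globally Lipschitz, is bounded by $M^{O(1)}$, and vanishes for $u\le0$. Also $U=M^{O(1)}$.

**Step 3. Rescaling time.** For $0<\Delta\le T-t_0$, put $u(t)=U(t_0+\Delta-t)/\Delta$.

For the ODE, take $\Delta=T-t_0$ and
$$s(y,t)=-y+(2U/\Delta)F(y,u(t)).$$
The sampler is then the flow of Step 1. Clipping $s$ at $M^C$ does not change the trajectories analyzed there, so (1) holds.

For the SDE, take $s(y,t)=-y+(U/\Delta)F(y,u(t))$. While $t>t_0+\Delta$, the state is a stationary Ornstein–Uhlenbeck process with law $\mathsf N(0,I_d)$. Afterwards, in the rescaled time $u$, it satisfies
$$\mathrm dY=\Big[F(Y,u)-\frac{\Delta}{2U}Y\Big]\mathrm du+\sqrt{\Delta/U}\,\mathrm dW .$$
By Grönwall's inequality, its endpoint converges in probability to that of the auxiliary flow as $\Delta\to0$. For small $\Delta$, the two are within $r/2$ with probability at least $1-\delta/8$. This gives (1). ∎

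### A.4 Proof of Theorem 5

The network outputs zero until its first active step. At that step, the state has law $\mathsf N(0,v^2I_d)$ with $1\le v\le M^{O(1)}$, and we draw $I$.

Choose $\Gamma=M^{O(1)}$, with $\Gamma\ge8$, so that this state and all later noises $c_k\xi_k$ have sup-norm at most $\Gamma/8$ outside an event of probability $\delta/8$. A final clipping at $M^C$ does not affect the trajectories below.

**Case $w\ge d$.** Only the last step is active. Write $I=jw+q$ with $0\le q<w$. For each coordinate $l$, a table indexed by $j$ returns the integer with digits $z_{jw,l},\dots,z_{jw+w-1,l}$. Select digit $q$ and output $(\bar x_I-a_{K-1}y)/b_{K-1}$. The table has size
$$O(d\lceil n/w\rceil)=O\big(nd/(w+d)\big).$$

**Case $w<d$.** The last $\beta=\min\{K,\lceil d/w\rceil\}$ steps are active. Divide the coordinates into $\lceil d/(\beta w)\rceil$ groups, each with $\beta$ blocks of $w$ coordinates. Pad with dummy coordinates whose digits are zero. There are fewer than $3d$ coordinates in total.

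Write $(j,e)$ for coordinate $e$ of group $j$. A table indexed by $i$ stores the numbers
$$\omega_{i,j}=\sum_{e=1}^{\beta w}z_{i,(j,e)}B^{-e}.$$
Its size is $O(n+nd/(wK))$. Since $n\le2nd/(w+d)$, this is within the claimed bound.

Let $z^{(p)}$ agree with $z_I$ on the first $p$ blocks of each group and vanish elsewhere. We maintain the following invariant. After $p$ active steps, where $1\le p<\beta$, the state is within $\Gamma/4$ in sup-norm of
$$\Gamma\,(z^{(p)}+BIe_1).$$

Given the invariant, rounding and division recover $I$ and $z^{(p)}$ exactly. For $p=0$, a time gate selects the freshly drawn $I$ and $z^{(0)}=0$ instead. The network then computes
$$\rho_j=\omega_{I,j}-\sum_ez^{(p)}_{(j,e)}B^{-e}.$$
The first $w$ digits of $B^{pw}\rho_j\in[0,1)$ form block $p+1$ of group $j$.

For each group, run $\beta$ digit extractors in parallel, one for each value of $p$, and gate their outputs by hat functions of $t$. Each extractor carries at most $w$ digits. Together they use $O(d)$ parameters per layer, and they produce $z^{(p+1)}$.

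Let $y^+=\Gamma(z^{(p+1)}+BIe_1)$, except that $y^+=\bar x_I$ at the last step. Read $1/b_k$ and $a_k/b_k$ from a table in $t$ of size $O(\beta)=O(d)$. Using block (d), approximate $(y^+-a_ky)/b_k$ so that the next conditional mean is within $\min\{1,r/(2\sqrt d)\}$ of $y^+$ in each coordinate. This takes depth $O(\log M)$ and preserves the invariant. The last step is noiseless, so the output is within $r$ of $x_I$.

In both cases (1) holds and the depth is $O(w\log M)$. Apart from the data table, there are $O(d)$ parameters per layer. ∎

## B Proof of Theorems 3 and 4

The suprema below are measurable. Indeed, the quantities involved are upper semicontinuous in the weights and the data, and the parameter sets are $\sigma$-compact.

### B.1 Supporting Lemmas

**Lemma B.1 (Finite families).** Let Assumption 1 hold. Let $\mathcal G$ be a finite family of measurable functions $g:\mathbb R^d\to[0,1]$, independent of $\mathcal D$, with $\mathbb E_{P_{\rm data}}g\le ne^{-\kappa}$. Then
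$$\mathbb E_{\mathcal D}\max_{g\in\mathcal G}\sum_ig(x_i)\le\frac{2(\log|\mathcal G|+1)}{\kappa}.$$

*Proof.* By convexity, $e^{\kappa g/2}\le1+e^{\kappa/2}g$. Hence
$$\mathbb E\exp\Big(\frac\kappa2\sum_ig(x_i)\Big)\le\exp(n^2e^{-\kappa/2})\le e .$$
Sum over $\mathcal G$ and apply Jensen's inequality. ∎

By Fubini's theorem, the mean condition holds for $g(x)=\min\{1,nQ(\mathbb B(x,2r))\}$ whenever $Q$ is a fixed law.

A *test* asks whether one output coordinate is at least a fixed threshold. The output is either that of the network on a fixed input, in which case we set $D=L$, or that of a $K$-step sampler on fixed Gaussian draws, in which case $D=LK$.

**Lemma B.2 (Counting outcomes).** Let $N,L\le M$, and fix $m$ tests of one kind. As $s$ ranges over $\mathcal F(L,N)$, the logarithm of the number of outcome vectors is at most
$$N\log(2m+1)+CND\log M .$$

The point is that $\log m$ is not multiplied by $D$. The proof follows the component-counting method of Warren (1968) and Karpinski and Macintyre (1997). It uses two published facts.

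- **(W)** For $p\ge N$ polynomials $f_i$ of degree at most $D$ on $\mathbb R^N$, the vector $(\mathbf 1\{f_i>0\})_i$ takes at most $2(2epD/N)^N$ values (Anthony and Bartlett, 1999, Theorem 8.3).
- **(M)** A subset of $\mathbb R^N$ defined by weak polynomial inequalities whose degrees sum to $\Delta$ has at most $(2+\Delta)^N$ connected components (Milnor, 1964, Theorem 3).

*Proof.* **Step 1. Fixing the architecture.** Delete hidden units that have no nonzero incoming weight or bias. Every hidden layer then has width at most $N$. There are at most $M^{CN}$ choices for the depth and the positions of the nonzero parameters. Fix one choice, with parameter vector $\theta\in\mathbb R^N$.

Test $i$ has the form $f_i(\theta)\ge0$, where $f_i$ is semialgebraic and locally Lipschitz. It is computed in at most $D$ rounds of at most $N$ ReLU gates each. If every earlier gate is replaced by the identity or by zero, each gate input and the output become polynomials in $\theta$ of degree at most $D$.

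**Step 2. Reducing to $N$ tests.** Choose one witness $\theta$ for each outcome vector. For all sufficiently small $\varepsilon_i>0$, the functions $g_i=f_i+\varepsilon_i$ are nonzero at every witness, and their signs there record the outcomes. A locally Lipschitz image of $\mathbb R^N$ in $\mathbb R^{N+1}$ has measure zero. We may therefore choose the $\varepsilon_i$ so that no $N+1$ of the $g_i$ have a common zero.

Fix the sign vector $\varsigma\in\{\pm1\}^m$ of a witness. Among the points with $\varsigma_ig_i\ge0$ for all $i$, choose $\theta$ for which $S=\{i:g_i(\theta)=0\}$ is largest. Then $|S|\le N$. Let
$$Z_S=\{\theta':g_i(\theta')=0\text{ for all }i\in S\}.$$
This set is semialgebraic, so its components are path-connected.

No $g_j$ with $j\notin S$ vanishes on the component containing $\theta$. Otherwise, follow a path in $Z_S$ from $\theta$ to the first point where a new function vanishes. That point still satisfies every inequality $\varsigma_ig_i\ge0$, which contradicts the choice of $S$.

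Thus $\varsigma$ is determined by $S$, the signs on $S$, and one component of $Z_S$. The first two items have at most $(2m+1)^N$ possibilities.

**Step 3. Counting components of $Z_S$.** The tests in $S$ have at most $N^2$ gates per round. Applying (W) one round at a time shows that they have at most $(4eND)^{ND}$ joint activation patterns.

For each pattern, substitute the identity for active gates and zero for inactive gates. Require the resulting gate inputs to be nonnegative and nonpositive, respectively. Require also that the resulting polynomials for $g_i$, $i\in S$, vanish. By induction over rounds, the substitution is exact on the set so defined. These sets therefore lie in $Z_S$, and they cover it.

Each set is defined by at most $N^2D+2N$ weak inequalities of degree at most $D$. By (M), $Z_S$ has at most
$$(4eND)^{ND}\,(5N^2D^2)^N\le M^{CND}$$
components. Multiplying the counts from the three steps proves the lemma. ∎

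### B.2 Proof of Theorem 3

Take $n$ independent sets of Gaussian draws for the sampler, independent of $\mathcal D$. Let $Y^s_{(1)},\dots,Y^s_{(n)}$ be the resulting outputs. For $q\in[0,1]$, we have $\min\{1,nq\}\le2(1-(1-q)^n)$. Hence
$$n\,\mathrm{Copy}_r(Q_s)\le2\,\mathbb E_{\rm draws}\,\#\{i:\|Y^s_{(j)}-x_i\|_2\le r\text{ for some }j\}.\tag{2}$$

Move the supremum over $s$ inside this expectation, and condition on the draws. Test every coordinate of every output against all multiples of $r/\sqrt d$ in $[-3M,3M]$. There are $M^{O(1)}$ tests. By Lemma B.2, they have at most $\exp(CNLK\log M)$ outcome vectors.

An outcome vector specifies which outputs lie in bounded grid cells, and in which cells. These cells have diameter $r$ and cover $[-2M,2M]^d$. Let $g$ be the indicator of the union of the balls of radius $2r$ around the centers of the occupied cells. Then $\mathbb E_{P_{\rm data}}g\le ne^{-\kappa}$.

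Every point counted in (2) has $g(x_i)=1$ or $\|x_i\|_\infty>M$. The expected number of points of the second kind is at most one. Lemma B.1 gives
$$n\,\mathbb E_{\mathcal D}\sup_s\mathrm{Copy}_r(Q_s)\le2+\frac{CNLK\log M}{\kappa}.\qquad∎$$

### B.3 Proof of Theorem 4

Let $(Y,t)$ be the input to the network at a uniformly random step. For the SDE, use a uniformly random time.

**Step 1. The state rarely visits small sets.** We first show that, at each fixed step or time, every Borel set $E\subset\mathbb R^d$ satisfies
$$\mathbb P(Y\in E)\le M^{2d}\sqrt{\mathrm{vol}(E)}.\tag{3}$$

For a stochastic sampler, each of $Y_0,\dots,Y_{K-1}$ has density at most $M^d$. Then (3) follows from $\min\{1,z\}\le\sqrt z$.

For the SDE at time $u$, put $h=1/(dM^2)$. Compare with the process in which $s$ is switched off during $[(u-h)_+,u]$. That process has density at most $h^{-d/2}$ at time $u$. This follows from its Gaussian transition kernel if $u\ge h$, and from the Gaussian initial law otherwise. Since $\|s\|_2^2\le dM^2$, the Girsanov likelihood ratio has second moment at most $e^{dM^2h}=e$. Cauchy–Schwarz gives
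$$\mathbb P(Y_u\in E)\le\big(e\,h^{-d/2}\,\mathrm{vol}(E)\big)^{1/2},$$
which implies (3).

Unrolling the recursion, or using variation of constants for the SDE, gives $\mathbb E\|Y\|_2^2\le M^{O(1)}$ uniformly over clipped networks. Choose $V=M^{O(1)}$ such that $\mathbb P(\|Y\|_\infty>V)\le M^{-12}$.

Let $\pi$ be the product of the uniform law on $[-V,V]^d$ and the law of $t$. It does not depend on $s$. Average (3) over time and apply Jensen's inequality. For a suitable $p=M^{-O(d)}$, every Borel set $E\subset\mathbb R^{d+1}$ then satisfies
$$\pi(E)\le p\quad\Longrightarrow\quad\mathbb P((Y,t)\in E)\le2M^{-12}.\tag{4}$$

**Step 2. A cover of the networks.** We use the random sampling argument of Dudley (1978). Put $\eta=M^{-6}$. Call $s,s'\in\mathcal F_M(L,N)$ *far* if
$$\pi(\|s-s'\|_\infty>\eta)>p .$$

Suppose that $J\ge3$ networks are pairwise far. Draw $m=\lceil2p^{-1}\log J\rceil$ independent inputs from $\pi$. Since $\binom J2e^{-pm}<1$, there is a draw on which every pair differs by more than $\eta$ at some input.

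At these inputs, test each output coordinate against all multiples of $\eta$ in $[-M,M]$. The $J$ networks have distinct outcome vectors. By Lemma B.2,
$$\log J\le N\log\log J+CN(L+d)\log M .$$
Since $N\log\log J\le\frac12\log J+N\log(2N)$, we obtain
$$\log J\le CN(L+d)\log M .\tag{5}$$

Fix a maximal pairwise far family $\mathcal C$. It does not depend on the data, and its size obeys (5). For every $s\in\mathcal F_M(L,N)$, some $s'\in\mathcal C$ is not far from $s$.

**Step 3. A cover of the output laws.** For such a pair, we claim that
$$Q_s(\mathbb B(x,r))\le Q_{s'}(\mathbb B(x,2r))+n^{-2}\qquad\text{for all }x.\tag{6}$$
Let $E=\{\|s-s'\|_\infty>\eta\}$, so that (4) applies.

For a discrete sampler, start both chains at the same point. Couple each noisy transition maximally for as long as the chains agree. The chain driven by $s$ visits $E$ with probability at most $2KM^{-12}$. Outside $E$, the two Gaussian transitions have total variation distance at most
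$$b_k\sqrt d\,\eta/c_k\le M^{-7/2}.$$
The total failure probability is at most $2M^{-11}+M^{-5/2}\le n^{-2}$. If there is no failure, the chains agree at step $K-1$, and their outputs differ by at most $M\sqrt d\,\eta\le r$. This proves (6).

For the SDE, Girsanov's theorem and (4) bound the relative entropy between the two path laws by
$$\tfrac12T\big(d\eta^2+8dM^2\cdot M^{-12}\big)\le5M^{-8}.$$
By Pinsker's inequality, their total variation distance is at most $2M^{-4}\le n^{-2}$. This proves (6) again.

**Step 4. Bounding the copy rate.** For $s'\in\mathcal C$, let $g_{s'}(x)=\min\{1,nQ_{s'}(\mathbb B(x,2r))\}$. By (6),
$$n\sup_{s\in\mathcal F_M(L,N)}\mathrm{Copy}_r(Q_s)\le1+\max_{s'\in\mathcal C}\sum_ig_{s'}(x_i).$$
Take expectations, and apply Lemma B.1 together with (5). ∎
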